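# AN INTERIOR-POINT METHOD FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS WHOSE AVERAGE COMPLEXITY IS LOGARITHMIC IN $\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known iteration bounds of interior-point methods for the $P_*(\kappa)$-linear complementarity problem (LCP) grow like a power of $\kappa$, or of a rescaled version of it. We prove that on average the dependence is logarithmic. Fix any $n\times n$ $P_*(\kappa)$-matrix $M$ and any vector $q$, and consider the problems with data $(\Sigma M\Sigma,\Sigma q)$, where $\Sigma$ is a diagonal sign matrix. All of them have the same $\kappa$. We analyze a deterministic higher order predictor-corrector method that is given $\kappa$ and a point very close to the $\mu^0$-center. Averaged over the strictly feasible problems of the family, it reaches duality gap $\varepsilon$ in $O(n\log T)$ iterations, where $T=n(1+\kappa)(2+\log(n\mu^0/\varepsilon))$. Each iteration solves $O(\log T)$ Newton systems in exact arithmetic. No nondegeneracy is assumed. For normalized data, approximate solutions can be found without a starting point at the cost of another factor $n$.

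**Key words.** linear complementarity problem, $P_*(\kappa)$-matrix, interior-point method, average-case complexity, sign-invariant model, central curve

**AMS subject classifications.** 90C33, 90C51, 68Q25

## 1. Introduction.

The linear complementarity problem (LCP) with data $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

It includes the optimality conditions of linear optimization (LO) and of convex quadratic optimization [6]. Kojima et al. [13] showed that interior-point methods (IPMs) solve it when $M$ is a $P_*(\kappa)$-matrix. They obtained the iteration bound $O((1+\kappa)\sqrt n\log(n\mu^0/\varepsilon))$, where $n\mu^0$ and $\varepsilon$ are the initial and final duality gaps.

Lesaja and Roos [14] gave one analysis for all IPMs based on eligible kernel functions. For every such function they obtained the LO bound multiplied by $1+2\kappa$. This factor separates the theory from a polynomial algorithm, because the least admissible $\kappa$, called the *handicap*, can be exponential in the input size [9].

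Two recent papers reduce the factor. E.-Nagy and Végh [11] replace $\kappa$ by the best handicap attainable by row scaling. Ma, Végh, and Vladu [15] halve the gap in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations, and they point to $\log(1+\kappa)$ as the dependence to hope for. Meanwhile, computations such as those in [7] take far fewer iterations than the bounds allow.

The similar discrepancy for pivoting methods was explained by the *sign-invariant model*, in which the data are arbitrary and only the directions of the inequalities are random. In this model Adler [1] and Haimovich [12] proved that a parametric simplex path has linear expected length. Todd [23] and Adler and Megiddo [2] proved quadratic bounds for complete algorithms under nondegeneracy assumptions, and Todd's result covers LCPs.

For IPMs, Dedieu, Malajovich, and Shub [8] showed that the average total curvature of the LO central path in this model is $O(n)$; see also [10]. Total curvature does not by itself bound the number of iterations. Other results for LO use special distributions [4], condition numbers [18, 24], or a comparison with simplex paths [3]. We know of no earlier average-case iteration bound for an IPM that is logarithmic in the handicap.

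The aim of this paper is to prove such a bound. In [14] the factor $1+2\kappa$ comes from a single estimate of the length of the search direction, which is applied at every iterate. We ask instead how often the central path can be as bad as that estimate permits. The answer is that, at every scale, a central path has on average only $O(n)$ bad places. With

$$T:=n(1+\kappa)\Big(2+\log\frac{n\mu^0}{\varepsilon}\Big),\qquad 0<\varepsilon\le n\mu^0, \tag{2}$$

this gives $O(n\log T)$ iterations on average over the strictly feasible sign patterns, for a method started very close to the central path (Theorem 6.1). So the average is at most a constant times $n$ times the *logarithm* of the classical bound. We make no claim about the worst case, and we work in exact real arithmetic throughout.

Several ingredients are borrowed. The idea of viewing the central paths of all sign patterns as one algebraic curve comes from [8, 10]. The predictor is a higher order one as in [20, 22], with the parametrization by $\sqrt\mu$ used in [22]. Coverings of algebraic curves by discs and annuli appear in another context in [5, 25]. What we add is a count of the branch points of the curve for $P_*(\kappa)$-matrices, and an argument that turns this count into step sizes for all $2n$ coordinates at once.

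Section 2 defines the model, and section 3 states the method. Section 4 studies the complex central curve. Section 5 shows which steps the method can take, and section 6 counts them. Section 7 treats LO, removes the starting point, and gives two examples that delimit the result. Section 8 concludes.

We write $z=(x,s)$ and denote the all-ones vector by $\mathbf e$. Products, quotients, and inequalities of vectors are componentwise. The symbol $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. All constants in $O(\cdot)$ are absolute.

## 2. The $P_*(\kappa)$-LCP and its sign class.

Let $\kappa\ge0$. The matrix $M$ belongs to $P_*(\kappa)$ if, for every $u\in\mathbf R^n$, the products $\pi_i=u_i(Mu)_i$ satisfy

$$\sum_i\pi_i\ge-4\kappa\sum_i\max\{\pi_i,0\}. \tag{3}$$

We fix such a matrix and a vector $q$. For $\sigma\in\{-1,1\}^n$ and $\Sigma=\operatorname{diag}(\sigma)$, let $\mathrm{LCP}_\sigma$ be the problem with data

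$$M_\sigma=\Sigma M\Sigma,\qquad q_\sigma=\Sigma q.$$

Equivalently, we keep the data in (1) and reverse the inequalities $x_i,s_i\ge0$ whenever $\sigma_i=-1$. These $2^n$ problems form the *sign class* of $(M,q)$. Substituting $\Sigma u$ in (3) shows that $M_\sigma$ has the same handicap as $M$.

Let $\mathcal S$ be the set of $\sigma$ for which $\mathrm{LCP}_\sigma$ has a strictly feasible point, that is, a point $x,s>0$ with $s=M_\sigma x+q_\sigma$. Put $N=|\mathcal S|$ and assume $N\ge1$. For a $P$-matrix, $N=2^n$, because every $P$-matrix maps some positive vector to a positive vector [6].

For $\sigma\in\mathcal S$ and $\mu>0$, there is exactly one strictly feasible point of $\mathrm{LCP}_\sigma$ with $xs=\mu\mathbf e$ [13, Lemma 4.3]. It is called the *$\mu$-center*. We denote it by $z_\sigma(t)$, where $t=\log\mu$.

Throughout, we use the parameters

$$H\ge32n(1+4\kappa),\qquad\Lambda=\log H,\qquad A=\sqrt{n(1+2\kappa)}.$$

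Note that $1\le A^2\le H/32$. The next two lemmas are standard and apply to every member of the sign class.

**Lemma 2.1.** *Let $x,s>0$, $w=xs$, $w_{\min}=\min_iw_i$, and $g\in\mathbf R^n$. The Newton system*

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=g \tag{4}$$

*has a unique solution, and*

$$\Big\|\frac{\Delta z}{z}\Big\|_\infty\le\frac{A\|g\|_\infty}{w_{\min}},\qquad\|\Delta x\Delta s\|_\infty\le\frac{A^2\|g\|_\infty^2}{2w_{\min}}.$$

*Proof.* For a solution, put $a=\sqrt w\,\Delta x/x$ and $b=\sqrt w\,\Delta s/s$. Then $a+b=g/\sqrt w$ and $ab=\Delta x\Delta s$. Since $4a_ib_i\le(a_i+b_i)^2$, inequality (3) gives $a^Tb\ge-\kappa\|a+b\|^2$. Hence

$$\|a\|^2+\|b\|^2\le(1+2\kappa)\|a+b\|^2\le A^2\|g\|_\infty^2/w_{\min},$$

which implies both estimates. Taking $g=0$ shows that the system is nonsingular. □

In particular, a strictly feasible point is determined by $xs$. Indeed, the difference of two such points with equal products solves (4) at their midpoint with $g=0$.

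**Lemma 2.2.** *For $\sigma\in\mathcal S$ and real $t,t'$,*

$$z_\sigma(t')\le\frac H{16}\max\{1,e^{t'-t}\}\,z_\sigma(t).$$

*Proof.* Let $(x,s)$ and $(x',s')$ be the two centers, with parameters $\mu$ and $\mu'$. Each product $(x_i-x_i')(s_i-s_i')$ is at most $\mu+\mu'$. Thus (3) gives $x^Ts'+s^Tx'\le(1+4\kappa)n(\mu+\mu')$. Now divide by $\mu=x_is_i$. □

## 3. The IPM for the $P_*(\kappa)$-LCP.

The method moves from a parameter $\mu^0$ to a parameter $\mu^1$. We allow $\mu^1>\mu^0$, which is needed in section 7.2. Let $d\in\{-1,1\}$ be the sign of $\log(\mu^1/\mu^0)$, and let $\ell\ge2$ be an upper bound for $|\log(\mu^1/\mu^0)|$. We use the proximity measure and parameters

$$\delta(z,\mu)=\Big\|\frac{xs}\mu-\mathbf e\Big\|_\infty,\qquad r=\lceil9\log_2H\rceil,\qquad\tau=H^{-2},\qquad\tau_0=H^{-r-7}e^{-2\ell}.$$

A *corrector step* is the classical full Newton step. It solves (4) with $g=\mu\mathbf e-xs$ and replaces $z$ by $z+\Delta z$.

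**Lemma 3.1.** *If $z$ is strictly feasible and $\delta(z,\mu)\le\tau$, then corrector steps preserve strict feasibility and reach $\delta\le\tau_0$ within $\lceil\log_2(r+6+\ell)\rceil$ steps.*

*Proof.* By Lemma 2.1, $\|\Delta z/z\|_\infty\le2A\delta<1$. The new product is $\mu\mathbf e+\Delta x\Delta s$, so the new proximity is at most $A^2\delta^2\le H\delta^2$. After $k$ steps we therefore have $H\delta\le H^{-2^k}$. The claim follows because $H>e^2$. □

The *predictor* expands the feasible curve $x(\theta)s(\theta)=(1-\theta)^2xs$ through the current point in powers of $\theta$. Thus $z^{(0)}=z$, and for $k=1,\dots,r$ the coefficient $z^{(k)}$ solves (4) with

$$g=\lambda_k\,xs-\sum_{j=1}^{k-1}x^{(j)}s^{(k-j)},\qquad\lambda_1=-2,\quad\lambda_2=1,\quad\lambda_k=0\ \ (k\ge3). \tag{5}$$

These $r$ systems have the same matrix.

A *step size* is a number $h=2^j\le\ell$ with $j\in\mathbf Z$. It changes $\mu$ to $e^{dh}\mu$. Its trial point is

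$$\hat z(h)=\sum_{k=0}^{r_h}\theta^kz^{(k)},\qquad\theta=1-e^{dh/2},\qquad r_h=\begin{cases}r,&h\le1,\\2,&h\ge2.\end{cases} \tag{6}$$

The trial point satisfies the linear equations of the LCP. We call $h$ *acceptable* if $\hat z(h)>0$ and $\delta(\hat z(h),e^{dh}\mu)\le\tau$. Figure 1 states the method, which we call the *Algorithm*. An *iteration* is one pass through its loop.

---

**Input:** parameters $H,\ell,\mu^0,\mu^1$, and a strictly feasible $z^0$ with $\delta(z^0,\mu^0)\le\tau$.

1. Set $z:=z^0$ and $\mu:=\mu^0$. Take corrector steps until $\delta(z,\mu)\le\tau_0$.
2. **While** $d\log(\mu^1/\mu)>0$ **do**
   - compute $z^{(1)},\dots,z^{(r)}$ from (4) and (5);
   - find the largest acceptable $h$ by trying the step sizes in decreasing order;
   - set $z:=\hat z(h)$ and $\mu:=e^{dh}\mu$;
   - take corrector steps until $\delta(z,\mu)\le\tau_0$.

---

**Fig. 1.** *Predictor-corrector IPM for the LCP.*

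To solve the LCP to accuracy $\varepsilon$, we take $\mu^1=\varepsilon/(2n)$ and $\ell=2+\log(n\mu^0/\varepsilon)$. The final point then satisfies $x^Ts\le\varepsilon$.

## 4. The central curve.

Consider the complex algebraic set

$$\mathcal C=\{(x,s,\mu)\in\mathbf C^{2n+1}:\ s=Mx+q,\ xs=\mu\mathbf e\}.$$

Put $G=\operatorname{diag}(s)+\operatorname{diag}(x)M$ and $J=\det G$. We use standard facts about compact Riemann surfaces [17] and subharmonic functions [21].

**Lemma 4.1.** *For $\mu=e^t>0$, the points of $\mathcal C$ over $\mu$ are exactly the $N$ real points $(\Sigma x,\Sigma s,\mu)$ with $\sigma\in\mathcal S$ and $(x,s)=z_\sigma(t)$. At each of them $J\ne0$.*

*Proof.* At a point over $\mu$ we have $\operatorname{Im}s=M\operatorname{Im}x$ and

$$\operatorname{Im}x_i\operatorname{Im}s_i=-\mu(\operatorname{Im}x_i)^2/|x_i|^2\le0.$$

By (3) all these products vanish, so the point is real. Then $x$ and $s$ have a common sign vector $\sigma$, and $(\Sigma x,\Sigma s)$ is the $\mu$-center of $\mathrm{LCP}_\sigma$. The converse is clear. Finally, $\Sigma G=\operatorname{diag}(|s|)+\operatorname{diag}(|x|)M$ is nonsingular by Lemma 2.1. □

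Near these points $\mathcal C$ is a smooth curve with local coordinate $\mu$. Hence each of the $N$ central paths lies on a one-dimensional irreducible component of $\mathcal C$. Let $R$ be the disjoint union of the compact Riemann surfaces of the distinct components obtained in this way.

The coordinates $x_i,s_i,\mu$ are meromorphic functions on $R$, and together they separate points outside a finite set. On no component is $\mu$ constant or $J$ identically zero. Let $R^*$ be the part of $R$ where $\mu\notin\{0,\infty\}$.

**Lemma 4.2.** *The functions $x_i,s_i$ have no poles and no zeros on $R^*$. The map $\mu$ has degree $N$.*

*Proof.* Suppose that $z$ has a pole at $y\in R^*$, and let $m\ge1$ be the largest pole order of its components. In a local coordinate $u$, let $a=(a^x,a^s)$ and $b=(b^x,b^s)$ be the Laurent coefficients of $z$ at $u^{-m}$ and $u^m$. Then $a^s=Ma^x$ and $b^s=Mb^x$.

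If $a_i^x\ne0$, then $x_is_i=\mu$ gives $a_i^s=0$ and $b_i^s=\mu(y)/a_i^x$. The same holds with $x$ and $s$ exchanged. Choose $\alpha\in\mathbf C$ with $\operatorname{Re}(\alpha a)\neq0$. For $\lambda>0$ put

$$(\Delta x,\Delta s)=\operatorname{Re}\Big(\lambda\alpha a-\frac b{\alpha\mu(y)}\Big),$$

so that $\Delta s=M\Delta x$. If $a_i^x=a_i^s=0$, then $\Delta x_i\Delta s_i$ does not depend on $\lambda$. Otherwise it equals $-\lambda\cos^2\phi_i$ plus a constant, where $\phi_i$ is the argument of the nonzero one of $\alpha a_i^x$ and $\alpha a_i^s$.

As $\lambda\to\infty$, all products stay bounded above, while their sum tends to $-\infty$. This contradicts (3). So there are no poles, and $x_is_i=\mu$ excludes zeros.

Consequently every point of $R$ over $\mu=1$ is one of the $N$ smooth, unramified points of Lemma 4.1. The degree is therefore $N$. □

Let $k_y$ be the ramification index of $\mu$ at $y$, and put $B=\sum_{y\in R^*}(k_y-1)$.

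**Lemma 4.3.** *One has $B\le2nN$.*

*Proof.* We first count the zeros of $J$. Every point over $0$ or $\infty$ is a limit of points with $\mu>0$. At such points, Lemmas 4.1 and 2.2 bound $\|z\|$ by a fixed multiple of $1+\mu$. So $z$ has no poles over $0$, and its pole order at a point $y$ over $\infty$ is at most $k_y$. Since $J$ is a polynomial of degree at most $n$ in $z$, it has at most $nN$ poles. It therefore has at most $nN$ zeros, counted with multiplicity.

It remains to show that $k_y\le2\operatorname{ord}_yJ$ whenever $y\in R^*$ and $k=k_y\ge2$. Choose a local coordinate with $\mu=\mu(y)+u^k$, and let $m\ge1$ be the vanishing order of the vector $x(u)-x(0)$. Differentiating $xs=\mu\mathbf e$ gives $Gx'(u)=ku^{k-1}\mathbf e$. Multiplying by the adjugate of $G$, we obtain $\operatorname{ord}_yJ\ge k-m$.

Next, let $\Delta(u)=x(e^{2\pi i/k}u)-x(u)$. This vector is not identically zero, because the coordinates separate points outside a finite set. Its vanishing order $m'$ is at least $m$. The two points have the same $\mu$, so $G\Delta=-\Delta\,(M\Delta)$. Multiplying by the adjugate gives $\operatorname{ord}_yJ+m'\ge2m'$, and hence $\operatorname{ord}_yJ\ge m$. Adding the two lower bounds completes the proof. □

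The next lemma lets us control all coordinates together, with no loss depending on their number. The *Riesz measure* of a subharmonic function is its distributional Laplacian divided by $2\pi$.

**Lemma 4.4.** *Let $f=(f_1,\dots,f_m)$ be holomorphic on the unit disc. Suppose that the Riesz measure $\nu$ of $V=\log\max\{1,\|f\|_\infty\}$ has total mass at most $1/6$. Then either $\|f\|_\infty\le3$ throughout $|\zeta|\le1/10$, or there is an index $j$ with $|f_j|\ge1/3$ throughout $|\zeta|\le1/10$.*

*Proof.* Put $U(\zeta)=\int\log(|\zeta-a|/2)\,d\nu(a)$, so that $U\le0$ on the unit disc. By the Riesz decomposition, $V=U+\log|g|$ for a holomorphic function $g$ without zeros. With $f_0=1$, we thus have $|f_j|\le|g|$ for $0\le j\le m$.

The mean of $\log|\zeta-a|$ over the circle $|\zeta|=1/10$ is at least $-\log10$. So some point $\zeta_0$ of this circle has $U(\zeta_0)\ge-\frac16\log20>-\frac12$. Hence $|f_j/g|\ge0.6$ at $\zeta_0$ for some $j\ge0$.

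By Cauchy's estimate, $|(f_j/g)'|\le10/9$ on $|\zeta|\le1/10$. Therefore $|f_j/g|\ge0.6-2/9>1/3$ on that disc. If $j=0$, then $\|f\|_\infty\le|g|\le3$ there. If $j\ge1$, then $|f_j|\ge|g|/3\ge1/3$ there. □

**Definition 4.5.** *Let $0<\rho\le130$, $\bar\rho=\min\{\rho,5\}$, and $t_k=k\rho/10$ for $k\in\mathbf Z$. The **cells of scale $\rho$** are the real intervals $|t-t_k|\le\rho/20$. A cell is **good** for $\sigma$ if $z_\sigma$ extends holomorphically to the complex disc $|t-t_k|<\rho$, with nonvanishing components, and*

$$\Big\|\frac{z_\sigma'(t)}{z_\sigma(t)}\Big\|_\infty\le\frac{45\Lambda}{\bar\rho}\qquad\text{for }|t-t_k|\le\frac\rho{10}.$$

*Otherwise it is **bad**. The number of bad cells is denoted by $b_\sigma(\rho)$.*

If $t$ lies in a good cell and $t'\in\mathbf C$ satisfies $|t'-t|\le\rho/20$, then integration gives, in every component,

$$\left|\log\Big|\frac{z_\sigma(t')}{z_\sigma(t)}\Big|\right|\le\begin{cases}3\Lambda,&\rho\le5,\\60\Lambda,&\rho=130.\end{cases} \tag{7}$$

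**Theorem 4.6.** *For every $\rho\in(0,130]$, one has $\frac1N\sum_{\sigma\in\mathcal S}b_\sigma(\rho)=O(n)$.*

*Proof.* For $j=1,\dots,2n$, consider the meromorphic function

$$p_j=\frac{dz_j/z_j}{d\mu/\mu}$$

on $R$. Along the path of $\sigma$, the vector $p$ equals $z_\sigma'/z_\sigma$.

Over $0$ and $\infty$, the denominator has a simple pole and the numerator has at most a simple pole, so $p_j$ is holomorphic there. On $R^*$ the numerator is holomorphic by Lemma 4.2. Hence the largest pole order $m_y$ of the components of $p$ at $y\in R^*$ is at most $k_y-1$. We put $m_y=0$ where $p$ is holomorphic.

Let $K=15\Lambda/\bar\rho$ and $V=\log\max\{1,\|p\|_\infty/K\}$. In a local coordinate $u$ at $y$,

$$V=\log\max\{|u^{m_y}|,\ \|u^{m_y}p\|_\infty/K\}-m_y\log|u|,$$

and the first term is subharmonic. So the Laplacian of $V/(2\pi)$ is a positive measure $\nu$ minus point masses $m_y$. Its integral over the compact surface $R$ is zero, whence

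$$\nu(R)=\sum_ym_y\le B. \tag{8}$$

Let $\tilde R=\{(y,t)\in R^*\times\mathbf C:\mu(y)=e^t\}$. The projection to $R^*$ is an unramified covering. The projection to the $t$-plane is proper of degree $N$, with ramification indices $k_y$. Let $B_k$ and $\nu_k$ be the total ramification and the total lifted $\nu$-mass over the disc $D_k=\{|t-t_k|<\rho\}$.

A nonzero complex number has at most $42$ logarithms with $|\operatorname{Im}t|<130$, and each lies in at most $20$ of the discs. Thus

$$\sum_kB_k\le840B,\qquad\sum_k\nu_k\le840B. \tag{9}$$

Fix $k$. The $N$ points over $t_k$ correspond to the elements of $\mathcal S$. A connected component over $D_k$ has Euler characteristic at most one. By the Riemann–Hurwitz formula, a component of degree $m\ge2$ therefore has total ramification at least $m-1\ge m/2$. So at most $2B_k$ sign vectors belong to components of degree at least two. At most $6\nu_k$ further sign vectors belong to components of degree one with mass greater than $1/6$.

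For each remaining $\sigma$, the path $z_\sigma$ extends holomorphically to $D_k$ with nonvanishing components, and Lemma 4.4 applies to $f(\zeta)=p(t_k+\rho\zeta)/K$.

Suppose that its second alternative holds. Then some $p_j$ is real, has constant sign, and has modulus at least $5\Lambda/\bar\rho$ on a real interval of length $\bar\rho/5\le1$. The corresponding component of $z_\sigma$ changes by a factor of at least $H$ on this interval, contrary to Lemma 2.2.

So the first alternative holds, and the cell is good. By (9) and Lemma 4.3,

$$\sum_\sigma b_\sigma(\rho)\le\sum_k(2B_k+6\nu_k)\le6720B\le13440\,nN.\qquad\square$$

## 5. The analysis of the Algorithm.

In this section the Algorithm is applied to $\mathrm{LCP}_\sigma$ with $\sigma\in\mathcal S$. At the start of an iteration, the point $z$ is strictly feasible and $\delta=\delta(z,e^t)\le\tau_0$. Put $\bar z=z_\sigma(t)$. Let $\bar z^{(k)}$ be the Taylor coefficients at $\theta=0$ of the exact path $\theta\mapsto z_\sigma(t+2\log(1-\theta))$.

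To prove that $h$ is acceptable, it suffices to show that

$$\Big\|\frac{\hat z(h)}{z_\sigma(t+dh)}-\mathbf e\Big\|_\infty\le2H^{-3}. \tag{10}$$

Indeed, the trial point is then positive, and its proximity is at most $4H^{-3}+4H^{-6}\le\tau$.

### 5.1. The effect of inexact centering.

**Lemma 5.1.** *The exact path is holomorphic for $|\theta|\le1/H$, and there its components differ from those of $\bar z$ by a relative amount of at most $1/4$. Moreover,*

$$\Big\|\frac{z^{(k)}-\bar z^{(k)}}{\bar z}\Big\|_\infty\le\frac12H^{k+1}\delta,\qquad0\le k\le r.$$

*Proof.* Let $Qv=\Delta z/\bar z$, where $\Delta z$ solves (4) at $\bar z$ with $g=e^tv$. By Lemma 2.1, the real matrix $Q$ has $\|Q\|_\infty\le A$. For $\xi=(\xi^x,\xi^s)\in\mathbf C^{2n}$, the point $\bar z(\mathbf e+\xi)$ satisfies the linear equations and has product $e^t(\mathbf e+v)$ exactly when

$$\xi=Q(v-\xi^x\xi^s).$$

Let $\|v\|_\infty<4/H$, so that $\|v\|_\infty<1/(8A^2)$. The right-hand side then maps the ball $\|\xi\|_\infty\le1/(4A)$ into itself and contracts by a factor $1/2$. Its fixed point $\xi(v)$ is holomorphic in $v$, is real for real $v$, and satisfies $\|\xi(v)\|_\infty\le1/4$.

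Put $v_0=e^{-t}xs-\mathbf e$, and consider

$$F(\lambda,\theta)=\xi\big((1-\theta)^2(\mathbf e+\lambda v_0)-\mathbf e\big).$$

This function is holomorphic for $|\lambda|\delta\le1/H$ and $|\theta|\le1/H$, since $(1+1/H)^3-1<4/H$. Strictly feasible points are determined by their products. Hence $\bar z(\mathbf e+F(0,\theta))$ is the exact path, which proves the first claim. Likewise, $\bar z(\mathbf e+F(1,\theta))$ is the curve expanded in (5).

By Cauchy's estimate, the coefficient of $\theta^k$ in $F$ is bounded by $H^k/4$. By the Schwarz lemma in $\lambda$, its values at $\lambda=1$ and $\lambda=0$ differ by at most $\frac12H^k\cdot H\delta$. □

### 5.2. Short steps.

**Lemma 5.2.** *A step size $h$ is acceptable in each of the following cases:*

(i) *$h\le1/(2H)$;*

(ii) *$h\le1/32$, and $t$ lies in a good cell of scale $160h$.*

*Proof.* In both cases, $z_\sigma(t+2\log(1-\theta))/\bar z$ is holomorphic for $|\theta|\le2h$, and the moduli of its components lie in $[H^{-3},H^3]$. In case (i) this follows from Lemma 5.1. In case (ii) it follows from (7), because $|2\log(1-\theta)|\le8h$.

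The value of $\theta$ in (6) satisfies $|\theta|\le h$. By Cauchy's estimate, truncating the exact series after order $r$ causes an error of at most $H^32^{-r}$ relative to $\bar z$. By Lemma 5.1, replacing $\bar z^{(k)}$ by $z^{(k)}$ adds at most $H^{r+1}\tau_0$. The left-hand side of (10) is therefore at most

$$H^62^{-r}+H^{r+4}\tau_0\le2H^{-3}.\qquad\square$$

By part (i), the Algorithm is well defined and always uses a step size $h>1/(4H)$.

### 5.3. Long steps.

Far from bad cells, the central path is almost a quadratic polynomial in $\sqrt\mu$. This permits steps proportional to the distance from the nearest bad cell.

**Lemma 5.3.** *Let $h\ge2$ be a step size and $D=7h+132\Lambda$. If every point of $[t-D,t+D]$ lies in a good cell of scale $130$, then $h$ is acceptable.*

*Proof.* The extensions belonging to these cells agree on their overlaps, which are convex and meet the real axis. So $z_\sigma$ is holomorphic near the rectangle $|\operatorname{Re}t'-t|\le D$, $|\operatorname{Im}t'|\le2\pi$. By (7), it satisfies $|z_\sigma(t')|\le H^{60}z_\sigma(\operatorname{Re}t')$ on this rectangle.

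On the two horizontal sides, $e^{t'}$ is positive, so $z_\sigma$ is real there by Lemma 4.1. Its values at conjugate points are conjugate. Hence its values on the two sides agree, and by the identity theorem it is a single-valued holomorphic function of

$$\omega=e^{(t'-t)/2}=1-\theta$$

on the annulus $e^{-D/2}\le|\omega|\le e^{D/2}$.

Expand any component of $z_\sigma/\bar z$ in a Laurent series $\sum_kc_k\omega^k$. By Lemma 2.2, its modulus is at most $H^{61}$ on the inner circle and at most $H^{61}e^D$ on the outer circle. Consequently,

$$|c_k|\le H^{61}e^{kD/2}\quad(k<0),\qquad|c_k|\le H^{61}e^{-(k-2)D/2}\quad(k>2).$$

Let $E(\omega)$ be the sum of the terms with $k\notin\{0,1,2\}$. Put $\beta=e^{h/2}$, so that $\beta>2$ and $\beta e^{-D/2}\le1/2$. Summing the geometric series gives

$$|E(\omega)|\le E_0:=4H^{61}\beta^3e^{-D/2}\qquad\text{for }\beta^{-1}\le|\omega|\le\beta.$$

This region contains the target $\omega=e^{dh/2}$ and the disc $|\omega-1|\le1/2$.

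The Taylor polynomial of order two at $\omega=1$ reproduces $c_0+c_1\omega+c_2\omega^2$ exactly. At the target we have $|\theta|\le\beta$, so by Cauchy's estimate its error is at most

$$E_0+E_0(1+2\beta+4\beta^2)\le6\beta^2E_0.$$

By Lemma 5.1, inexact centering adds at most $H^3\beta^2\tau_0$. Finally, $\bar z\le H\beta^2z_\sigma(t+dh)$ by Lemma 2.2. Since $h\le\ell$, the left-hand side of (10) is at most

$$24H^{62}\beta^7e^{-D/2}+H^4\beta^4\tau_0\le24H^{-4}+H^{-r-3}\le2H^{-3}.\qquad\square$$

## 6. Complexity of the Algorithm.

For fixed $H$ and $\ell$, let $I_\sigma$ be the largest number of iterations that the Algorithm takes on $\mathrm{LCP}_\sigma$. The maximum is over all inputs $\mu^0,\mu^1,z^0$ with $|\log(\mu^1/\mu^0)|\le\ell$ and $\delta(z^0,\mu^0)\le H^{-2}$, where $z^0$ is strictly feasible.

**Theorem 6.1.** *Let $M\in P_*(\kappa)$ and $q\in\mathbf R^n$ be arbitrary, with $\mathcal S\ne\emptyset$. Let $H\ge32n(1+4\kappa)$ and $\ell\ge2$. Then*

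$$\frac1N\sum_{\sigma\in\mathcal S}I_\sigma=O\big(n\log(H\ell)\big),$$

*and each iteration solves $O(\log(H\ell))$ Newton systems.*

*In particular, take $H=32n(1+4\kappa)$ and strictly feasible starting points with $\delta(z^0,\mu^0)\le H^{-2}$. Then the Algorithm reaches $x^Ts\le\varepsilon$ in $O(n\log T)$ iterations on average over $\mathcal S$, with $T$ as in (2).*

*Proof.* Fix $\sigma$ and a run. The value $t=\log\mu$ moves monotonically, by $h$ in an iteration with step size $h$. Put $b=b_\sigma(130)$. Let $D(t)$ be the distance from $t$ to the union of the bad cells of scale $130$, with $D(t)=\infty$ if $b=0$. We divide the iterations into three groups, according to their step size $h$ and starting value $t$.

*Iterations with $h\le1/64$.* The step size $2h$ was rejected. By Lemma 5.2, $t$ lies in a bad cell of scale $320h$. Such a cell has length $32h$, so at most $33$ iterations with step size $h$ start in it. This group therefore has at most $33\sum_hb_\sigma(320h)$ members, where $h$ runs over the $O(\Lambda)$ powers of two in $(1/(4H),1/64]$.

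*Iterations with $h\ge1/32$ and $D(t)\le300\Lambda$.* These start in a union of $b$ intervals of length $600\Lambda+13$. There are $O(b\Lambda)$ of them.

*The remaining iterations.* Here $D(t)>300\Lambda$. By Lemma 5.3, every step size between $2$ and $\min\{D(t)/14,\ell\}$ is acceptable. Hence

$$h\ge\tfrac12\min\{D(t)/14,\ \ell\}.$$

At most two iterations have $D(t)\ge14\ell$, since each of them has $h\ge\ell/2$. For every other iteration, $2^j<D(t)\le2^{j+1}$ for one of $O(\log\ell)$ integers $j$, and $h\ge2^j/28$. The points with a given $j$ are covered by $2b$ intervals of length $2^j$, and at most $29$ such iterations start in each. So this group has $O(1+b\log\ell)$ members.

Altogether,

$$I_\sigma=O\Big(1+\sum_hb_\sigma(320h)+b_\sigma(130)\log(H\ell)\Big).$$

Averaging and applying Theorem 4.6 gives the iteration bound. An iteration solves $r$ predictor systems and, by Lemma 3.1, $O(\log(r+\ell))$ corrector systems. For the last statement, take $\ell=2+\log(n\mu^0/\varepsilon)$, so that $\log(H\ell)=O(\log T)$. □

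**Remark 6.2.** The step size search tries $O(\log(H\ell))$ values. With the numbers $e^{\pm h/2}$ tabulated, an iteration costs $O(n^3\log T+n\log^2T)$ arithmetic operations. Only an upper bound on the handicap is needed, and it enters through its logarithm.

**Remark 6.3.** Suppose that $(M,q)$ is random, that $M\in P_*(\kappa)$ almost surely, and that the distribution is invariant under $(M,q)\mapsto(M_\sigma,q_\sigma)$. Conditioning on the sign class shows that Theorem 6.1 bounds the expected number of iterations given strict feasibility. This holds however small the positive probability of strict feasibility is.

## 7. Iteration bounds in specific settings.

### 7.1. Linear optimization.

The problem $\min\{c^Tu:\ Wu\ge b,\ u\ge0\}$ and its dual form an LCP with

$$M=\begin{pmatrix}0&-W^T\\W&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Here $\kappa=0$, and $n$ is the total number of inequalities. The sign class arises by reversing any subset of these inequalities, as in [1, 8, 12].

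For starting points as in Theorem 6.1, the average over the sign patterns that are strictly primal and dual feasible is

$$O\Big(n\log n+n\log\big(2+\log\tfrac{n\mu^0}\varepsilon\big)\Big)$$

iterations. This is an algorithmic counterpart of the curvature bound of [8]. A doubly logarithmic term also occurs in the worst-case bound of Monteiro and Tsuchiya [18], together with a condition number of the matrix. No condition number occurs here.

### 7.2. Problems without a starting point.

The usual artificial problem with a known center destroys the sign symmetry. We construct a center one dimension at a time instead, much as the lexicographic pivoting method of [23] treats one coordinate at a time.

For a $P$-matrix, let

$$c(M)=\min_{\|u\|_\infty=1}\ \max_i\ u_i(Mu)_i>0$$

be the constant of Mathias and Pang [16]. It is unchanged by sign changes and does not decrease on passing to a principal submatrix. Principal submatrices also inherit (3).

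**Theorem 7.1.** *Let $M\in P_*(\kappa)$ be a $P$-matrix with $\|M\|_\infty\le1$, let $\|q\|_\infty\le1$, and let $0<\varepsilon\le1$. Suppose that $\kappa$ and a number $0<c\le c(M)$ are given. Then, without a starting point, $n+1$ runs of the Algorithm find a strictly feasible point of $\mathrm{LCP}_\sigma$ with $x^Ts\le\varepsilon$. Averaged over all $2^n$ sign vectors, the total number of iterations is*

$$O\Big(n^2\log\Big(n(1+\kappa)\Big(2+\log\frac1{c\varepsilon}\Big)\Big)\Big).$$

*Proof.* Take $H=32n(1+4\kappa)$, $\bar\mu=32H^4/c$, and $\ell=2\log(\bar\mu/\varepsilon)$ in all runs. Let $M_k$ be the leading $k\times k$ submatrix of $M_\sigma$, and let $u_k$ be the last unit vector of $\mathbf R^k$. The definition of $c(M)$ gives

$$y\,(M_ky)\le2\mathbf e\quad\Longrightarrow\quad\frac{\|y\|_\infty}{\sqrt{\bar\mu}}\le\sqrt{\frac2{c\bar\mu}}=\frac\tau4. \tag{11}$$

Call $y>0$ *balanced for $M_k$* if $\|y\,(M_ky)-\mathbf e\|_\infty\le\tau/2$. The empty vector is balanced for $M_0$.

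Suppose that $y$ is balanced for $M_{k-1}$. For the LCP with data $(M_k,u_k)$, put

$$\mu^0=1/\bar\mu,\qquad x^0=(\sqrt{\mu^0}\,y,\ \mu^0),\qquad s^0=M_kx^0+u_k.$$

Then

$$\frac{x_i^0s_i^0}{\mu^0}=y_i(M_{k-1}y)_i+\sqrt{\mu^0}\,y_i(M_k)_{ik}\quad(i<k),\qquad\frac{x_k^0s_k^0}{\mu^0}=1+(M_kx^0)_k.$$

By (11) and $\mu^0\le\tau/4$, we have $\|x^0\|_\infty\le\tau/4$. Hence $\delta(z^0,\mu^0)\le\tau$, and in particular $s^0>0$.

Run the Algorithm upward with $\mu^1=\bar\mu$. It ends at a point $(x,s)$ with parameter $\mu\ge\bar\mu$. The vector $y'=x/\sqrt\mu$ satisfies

$$y'\,(M_ky')=\frac{xs}\mu-\frac{y'_k}{\sqrt\mu}\,u_k\le2\mathbf e.$$

By (11) and $\tau_0\le\tau/4$, it is balanced for $M_k$.

After $n$ such runs we have a vector $y$ that is balanced for $M_\sigma$. By (11), the point $x^0=\sqrt{\bar\mu}\,y$, $s^0=M_\sigma x^0+q_\sigma$ satisfies $\delta(z^0,\bar\mu)\le\tau$. A last run takes it down to $\mu^1=\varepsilon/(2n)$.

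It remains to average. Let $M'$ be the leading $k\times k$ submatrix of $M$. The problem in run $k$ is the member of the sign class of $(M',u_k)$ with sign vector $\sigma_k(\sigma_1,\dots,\sigma_k)$. This vector is uniformly distributed over half of the $2^k$ sign vectors, all of which give strictly feasible problems. By Theorem 6.1, run $k$ takes $O(k\log(H\ell))$ iterations on average. The last run takes $O(n\log(H\ell))$. Summing gives the result. □

**Corollary 7.2.** *Let $M\in P_*(\kappa)$ with $\kappa$ given, $\|M\|_\infty\le1/2$, $\|q\|_\infty\le1$, and $0<\varepsilon\le1$. Without a starting point, one can compute $x,s>0$ such that $x^Ts\le\varepsilon$ and, for every solution $x^*$ of $\mathrm{LCP}_\sigma$,*

$$\|s-M_\sigma x-q_\sigma\|\le\varepsilon(1+\|x^*\|).$$

*Averaged over all $2^n$ sign vectors, this takes $O\big(n^2\log\big(n(1+\kappa)(2+\log(1/\varepsilon))\big)\big)$ iterations.*

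*Proof.* Put $\gamma=\varepsilon/(4(1+4\kappa))$. Increasing the products $\pi_i$ preserves (3), so $M+\gamma I\in P_*(\kappa)$.

Let $\|u\|_\infty=1$ and $m=\max_iu_i((M+\gamma I)u)_i$. Applying (3) to $M$ gives $nm\ge\gamma-4\kappa n\max\{m,0\}$. Thus $M+\gamma I$ is a $P$-matrix with $c(M+\gamma I)\ge\gamma/(n(1+4\kappa))$. Applying Theorem 7.1 to it gives the iteration bound and a point with $s-M_\sigma x-q_\sigma=\gamma x$.

Let $(x^*,s^*)$ solve $\mathrm{LCP}_\sigma$. The products $\pi_i=(x_i-x_i^*)(M_\sigma(x-x^*))_i$ satisfy

$$\pi_i\le x_is_i-\gamma x_i(x_i-x_i^*)\le x_is_i+\gamma(x_i^*)^2/4.$$

Use the first bound on the left of (3) and the second on the right. This gives

$$\gamma\|x\|^2\le2(1+4\kappa)\varepsilon+(1+2\kappa)\gamma\|x^*\|^2.$$

Multiplying by $\gamma$ yields $\|\gamma x\|^2\le\varepsilon^2(1+\|x^*\|^2)$. □

### 7.3. Two limits of the result.

Call a continuous curve of feasible points a *trajectory* if it joins the $4$-center to the $1$-center and satisfies $x^Ts\le4n^2$ throughout. The gap may thus grow to $n$ times its initial value. The second example below is a folding construction of the Klee–Minty and Murty type [19].

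**Proposition 7.3.**

(i) *For each odd $n\ge3$, there is an LCP with a $P$-matrix in $P_*(n^7)$ such that, for every $\sigma$, every trajectory of $\mathrm{LCP}_\sigma$ has an affine hull of dimension at least $(n-1)/2$.*

(ii) *For each $n\ge2$, there is an LCP with a $P$-matrix in $P_*(\kappa)$, where $\log(1+\kappa)=O(n^2)$, such that every trajectory made of polynomial arcs of degree at most $k$ has at least $2^{n-2}/(k+1)$ arcs.*

*Proof.* We work in the original coordinates, in which $x_j$ and $s_j$ have sign $\sigma_j$. On a trajectory, $\min\{|x_j|,|s_j|\}\le2n$, so

$$0\le\sigma_j(x_j+s_j)-|s_j-x_j|\le4n. \tag{12}$$

Both matrices below are unit lower triangular, and hence are $P$-matrices. To bound $\kappa$, note that positive weights with $\sum_j\lambda_ju_j(Mu)_j\ge0$ for all $u$ imply (3) with $1+4\kappa=\lambda_{\max}/\lambda_{\min}$.

(i) Let $n=2m+1$, and use the index $0$ followed by $\pm1,\dots,\pm m$. Put

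$$s_0=x_0,\qquad s_j=x_j+n^3(x_0-a_j),\qquad a_j=\operatorname{sign}(j)\Big(1+\frac{|j|}{m+1}\Big).$$

The weights $\lambda_0=n^7$ and $\lambda_j=1$ show that the matrix is in $P_*(n^7)$.

A trajectory contains points $z^l$ with $|x_0|=1+l/(m+1)$ for $l=0,\dots,m+1$. Evaluate the $m$ linear functions $\sigma_j(x_j+s_j)$ with $\operatorname{sign}(j)=\sigma_0$ on the $m$ vectors $z^{l-1}-2z^l+z^{l+1}$. By (12), the resulting matrix is $4n^3/(n+1)$ times the identity, plus a matrix with entries of modulus at most $8n$. Since $8nm=4n(n-1)<4n^3/(n+1)$, it is nonsingular. The $m$ vectors are therefore independent.

(ii) Use the indices $0,\dots,n-1$, take $\sigma=\mathbf e$ and $K=n2^{n+1}$, and put

$$s_0=x_0,\qquad s_1-x_1=K(2x_0-3),\qquad s_{j+1}-x_{j+1}=2(x_j+s_j)-K\quad(j\ge1).$$

The entries of the matrix are bounded by some $a=2^{O(n)}$. The weights $\lambda_j=(na)^{-2j}$ give $\log(1+\kappa)=O(n^2)$.

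Let $y_j=(s_j-x_j)/K$ and $\phi(y)=2|y|-1$. By (12), $|y_{j+1}-\phi(y_j)|\le2^{2-n}$. Since $\phi$ is $2$-Lipschitz, $y_{n-1}$ differs by less than $1$ from the $(n-2)$-fold iterate of $\phi$ at $y_1$.

Along a trajectory, $y_1$ goes from $1$ to $-1$. So the iterate takes the values $\pm1$ alternately at $2^{n-2}+1$ successive points, and $y_{n-1}$ alternates in sign at these points. An arc of degree at most $k$ contains at most $k+1$ of them. □

Part (i) concerns any method that traces a trajectory and moves within the span of the directions it has computed. Such a method needs $\Omega(n)$ Newton systems on every member of that sign class, while Theorem 6.1 gives an average of $O(n\log^2n)$ systems there.

Part (ii) shows why an average is taken. A sign class with a polynomial average bound can contain a member whose trajectories need exponentially many arcs.

### 7.4. Summary of results.

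Table 1 compares the numbers of Newton systems. In it, $\ell=2+\log(n\mu^0/\varepsilon)$ and $T=n(1+\kappa)\ell$. The last row refers to normalized data, with $\mu^0=1$ in the definition of $\ell$, and to approximate solutions in the sense of Corollary 7.2.

**Table 1.** *Bounds on the number of Newton systems.*

| Source | Type of bound | Starting point | Bound |
|---|---|---|---|
| [13], [14], small-update | worst case | given | $O((1+\kappa)\sqrt n\,\ell)$ |
| [14], best large-update | worst case | given | $O((1+\kappa)\sqrt n(\log n)\,\ell)$ |
| [15] | worst case | given | $O(n^{9/8}\sqrt{1+\kappa}\,\ell)$ |
| Theorem 6.1 | average over $\mathcal S$ | given, $\delta\le H^{-2}$ | $O(n\log^2T)$ |
| Corollary 7.2 | average over all signs | none | $O(n^2\log^2T)$ |

## 8. Concluding remarks.

We have analyzed a higher order IPM for $P_*(\kappa)$-LCPs in the sign-invariant model. The main results are the following.

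- In every sign class, the central paths have on average $O(n)$ bad cells at each scale.
- From a point very close to the central path, the average number of iterations is $O(n\log T)$. It is logarithmic in the handicap and doubly logarithmic in the accuracy, although every problem in the average has the same handicap.
- For normalized data, approximate solutions can be found without a starting point at the cost of another factor $n$.

The last bound does not improve on Todd's quadratic pivot count [23] where his nondegeneracy assumptions hold. It shows that an IPM comes within logarithmic factors of that count without those assumptions. We have not analyzed finite precision, and the constants have not been optimized.

Two questions remain. The first is whether the first order kernel-based methods of [14], with a line search in place of the default step size, also have an average complexity that is polylogarithmic in $\kappa$. Our proof needs iterates that stay very close to the central path. The second is whether a starting point can be found with an average number of iterations that is nearly linear in $n$.
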